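\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linktocpage]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AR}{A_{\mathrm{ReLU}}}
\newcommand{\AT}{A_{\mathrm{tame}}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\carr}{carr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\GL}{GL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{informalA}{Theorem \ref{thm-main} (informal)}
\newtheorem*{informalB}{Theorem \ref{thm-threshold} (informal)}
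\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Learning functions together with their symmetries:\\ universality of ReLU networks and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Portilheiro showed that an ansatz of exactly equivariant functions with a ``symmetry non-uniqueness'' cannot both identify symmetries and learn them simultaneously with their functions. We ask how much of this impossibility remains when no such hypothesis is made and symmetries may be non-linear. We first prove that every map definable in an o-minimal structure has ReLU approximations which keep all of its symmetries: each continuous symmetry of the map is a limit of exact symmetries of the networks, themselves given by ReLU networks. ReLU networks therefore learn every function--symmetry pair that any definable architecture learns, and face no tradeoff at any compact linear group. We then determine when some pair is out of reach of all definable architectures. For maps from an $n$-dimensional box to $\R^m$, this happens if and only if $m<2n$. On all of $\R^n$ it happens in every dimension. Finally, we show that ReLU networks must give up both linearity and the group law in order to learn rotations of $\R^3$.
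\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}
A function $f:X\to Y$ is equivariant under a pair of transformations $a:X\to X$ and $b:Y\to Y$ if $f\circ a=b\circ f$. Suppose that none of the three maps is known, and that we model all of them while imposing this equation exactly. We can hope to succeed only if there are models
$$f_i\to f,\qquad a_i\to a,\qquad b_i\to b,\qquad\text{with}\qquad f_i\circ a_i=b_i\circ f_i .$$
This is the notion of learning a function together with a symmetry that was introduced by Portilheiro \cite{Por22}. Classical universal approximation does not supply such models, because approximating the three maps separately destroys the equation.

The main result of \cite{Por22} is a conditional obstruction. If the functions in an ansatz always have extra symmetries, depending continuously on the intended ones, then the ansatz cannot both learn all pairs and tell the intended symmetry from the larger one. That work ends with an example in which perturbing a rotation generator destroys the invariant functions, and suggests that exact equivariance may have to be relaxed. It is natural to wonder whether the hypothesis is needed at all: \emph{does every exactly equivariant neural ansatz fail somewhere, and if so, where?} For ReLU networks, failure seems at first to come immediately.

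\begin{example}
\label{ex-cubic}
The map $f(x)=(\|x\|^2-1)x$ on $\R^3$ commutes with rotations. A piecewise linear map which commutes with rotations is linear \cite{Aie26}, so ReLU networks with this fixed symmetry cannot approximate $f$. We show in Section \ref{sec-necessity} that it does not help to replace the rotations by nearby matrices, nor by a nearby non-linear action of $\SO(3)$.
\end{example}

The framework of \cite{Por22}, however, also allows semigroups of arbitrary continuous maps, learned through their generators. We may thus let $a_i$ and $b_i$ be networks too. It turns out that this removes the obstruction in Example \ref{ex-cubic}, and does so for every compact linear group. Other obstructions remain, and we find exactly the dimensions in which they occur.

\subsection{Summary of results}
We call a continuous map \emph{tame} if it is definable in an o-minimal expansion of the real field. This covers the continuous maps computed by finite networks built from arithmetic operations, ReLU, sigmoid, $\tanh$ and softmax. After the preliminaries of Section \ref{sec-prelim}, we prove in Section \ref{sec-main} a universal approximation theorem for pairs.

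\begin{informalA}
For every tame $f$ there are ReLU networks $f_i\to f$ with the following property. Whenever $f\circ a=b\circ f$ with $a,b$ continuous, there are ReLU networks $a_i\to a$ and $b_i\to b$ such that $f_i\circ a_i=b_i\circ f_i$ everywhere.
\end{informalA}

One sequence $(f_i)$ serves all the symmetries of $f$, which need not be tame, invertible, or part of a compact group. Whatever can be learned with polynomial, gated or attention-based models, under any continuous symmetries, can therefore be learned with ReLU networks alone (Corollary \ref{cor-closure}). This includes every compact linear group with every one of its continuous equivariant functions (Corollary \ref{cor-compact}). At these groups, the hypothesis of the tradeoff in \cite{Por22} cannot be removed (Corollary \ref{cor-no-tradeoff}).

In Section \ref{sec-threshold} we turn to impossibility results which assume nothing about the ansatz except tameness.

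\begin{informalB}
For functions from an $n$-dimensional box to $\R^m$:
\begin{enumerate}[label=(\roman*)]
\item if $m<2n$, there is an equivariant pair which no tame ansatz learns;
\item if $m\ge2n$, ReLU networks learn every equivariant pair.
\end{enumerate}
For functions on all of $\R^n$, a pair as in (i) exists for every $n$ and $m$.
\end{informalB}

The pair in (i) is explicit. Its function is Lipschitz, its symmetry has one piecewise linear generator, and every exactly equivariant tame model has error more than $1/30$, whatever its size.

Finally, Section \ref{sec-necessity} proves the claims in Example \ref{ex-cubic}. All our results concern approximation. We give neither a training algorithm nor bounds on network size, and our networks are equivariant from input to output, not layer by layer.

\subsection{Related work}

\subsubsection{Equivariant neural networks}
For a fixed linear action of a compact group, universal equivariant models can be built from polynomial invariants \cite{Yar18}. Piecewise linear models are much more constrained. Pacini et al.\ \cite{PDLS24} characterize the representations compatible with pointwise activations, and Gibson, Tubbenhauer and Williamson \cite{GTW25} study piecewise linear equivariant maps for finite groups. The closest result to ours is that of Aiello \cite{Aie26}, who computes the closure of these maps for every fixed linear action of a compact group: non-linearity survives only where the identity component acts trivially. Corollary \ref{cor-compact} shows that this restriction disappears when the symmetry is approximated along with the function.

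\subsubsection{Learning symmetries}
Our definitions of ansatz and learnability come from \cite{Por22}. Hume, Bamberger and Bronstein \cite{HBB26} have since identified several mechanisms by which architectures acquire unintended symmetries. Our lower bounds do not use such a mechanism. Non-linear symmetries are parameterized by networks in practice, through autoencoders \cite{YDWY24} or learned vector fields \cite{KKL24}. We know of no earlier density theorem for exactly equivariant pairs in which the function and its symmetries are all networks.

\subsubsection{Topology of maps}
If $f$ becomes piecewise linear after small changes of coordinates, its symmetries can be carried along, although they need not become piecewise linear. Shiota proved that such triangulations of maps exist, for suitable changes of coordinates, for tame scalar functions on compact sets \cite{Shi97} and for proper Thom maps \cite{Shi00}. They do not exist in general, the standard example being $(x,y)\mapsto(x,xy)$. We use in their place a familiar simplicial model of $f$, which is not conjugate to it, and show that symmetries can still be transferred. The inputs are Hardt's triviality theorem \cite{Har80,vdD98} and Baro's normal triangulations \cite{Bar10}. Lemma \ref{lem-approx-lift} is in the spirit of Hughes' stratified approximate fibrations \cite{Hug99}.

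Our counterexample for $m<2n$ starts from a classical failure of the mountain climbing theorem, in which one slope has a plateau and the other oscillates infinitely often about its height (see \cite{Kel93}). That failure disappears when the slopes are perturbed. What we add is a symmetry which makes it survive perturbation.

\section{Preliminaries}
\label{sec-prelim}
Section \ref{sec-learnability} fixes our terminology. The other two subsections collect standard facts, and may be consulted as needed.

\subsection{Symmetries and learnability}
\label{sec-learnability}
Throughout, $n,m\ge1$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm, and measure distances in the former. A \emph{box} is a product of non-degenerate compact intervals. The input space $X$ is $\R^n$ or a box in $\R^n$. Maps are continuous, their convergence is uniform on compact sets, and we often write composition by juxtaposition. For $f:X\to\R^m$ let
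$$\Sym(f)=\{(a,b)\in C(X,X)\times C(\R^m,\R^m): fa=bf\}.$$

Let $\Gamma$ be the space of sequences $\gamma=((a^j,b^j))_{j\ge1}$ of such pairs of maps, with termwise convergence. In the language of \cite[Section 2.2.4]{Por22}, these are coupled actions of a free semigroup, with algebraic convergence. Finitely many generators are encoded by repetition. A pair $(f,\gamma)$ is \emph{equivariant} if every term of $\gamma$ lies in $\Sym(f)$.

\begin{definition}
An \emph{ansatz} is a set $A$ of equivariant pairs. It \emph{learns} the pairs in its closure $\overline A$. The ansatz $\AR$ consists of the equivariant pairs in which $f$ and all the $a^j,b^j$ are ReLU networks. The ansatz $\AT$ consists of those in which $f$ is tame, with no condition on $\gamma$.
\end{definition}

Our positive results give something stronger than learnability.

\begin{definition}
A map $f:X\to\R^m$ is \emph{fully learnable} if there are ReLU networks $f_i\to f$ such that every $(a,b)\in\Sym(f)$ is a limit of pairs of ReLU networks $(a_i,b_i)\in\Sym(f_i)$.
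\end{definition}

In this case $\AR$ learns every equivariant pair $(f,\gamma)$. Since any limit of symmetries of the $f_i$ is a symmetry of $f$, we also have $\Sym(f_i)\to\Sym(f)$ geometrically, in the sense of \cite{Por22}. Our lower bounds in Section \ref{sec-threshold} concern the approximation of a single $(a,b)$, so they hold for every convergence of semigroups that respects limit elements.

\subsection{Piecewise linear topology}
\label{sec-pl}
Our reference is \cite{RS72}. Complexes are finite unless stated otherwise, and PL means piecewise linear with finitely many pieces. We write $\sigma^\circ$ for the relative interior of a simplex $\sigma$, $\hat\sigma$ for its barycenter, and $T'$ for the barycentric subdivision of a complex $T$. The \emph{carrier} $\carr_T(y)$ is the smallest closed simplex of $T$ containing $y$. The open star $\St(v)$ of a vertex consists of the points whose carrier contains $v$.

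The ReLU networks $\R^n\to\R^m$ are exactly the PL maps \cite{ABMM18}, and a network on a box is the restriction of one on $\R^n$. We use the following facts.
\begin{enumerate}[label=(P\arabic*)]
\item A map between compact polyhedra is a uniform limit of PL maps.
\item A PL map from a compact polyhedron in $\R^n$ to $\R^m$ extends to a ReLU network.
\item A contractible compact polyhedron $Z\subseteq\R^n$ admits a PL retraction $\R^n\to Z$.
\end{enumerate}
For (P3), extend $\id_Z$ over a box using contractibility, apply relative simplicial approximation \cite{Zee64}, and precompose with the coordinatewise projection onto the box.

A subcomplex $L$ of $T$ is \emph{full} if it contains every simplex whose vertices it contains. Every subcomplex becomes full after barycentric subdivision. For full $L$, let $s:|T|\to[0,1]$ be affine on simplices, equal to $0$ on the vertices of $L$ and to $1$ on the others. Then $|L|=\{s=0\}$. A point with $0<s<1$ is uniquely of the form $(1-s)p+sq$, where $p,q$ lie in its carrier, $s(p)=0$ and $s(q)=1$. We \emph{slide} the point by changing $s$ while fixing $p$ and $q$. Sliding to $s=1$ is a deformation retraction of $|T|\setminus|L|$ onto the subcomplex $\{s=1\}$, during which each point stays in its carrier.

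\subsection{Tame maps}
\label{sec-tame}
Our reference is \cite{vdD98}. The o-minimal structure may depend on the tame map under discussion, and ``definable'' refers to that structure. The networks listed in the introduction are tame by Wilkie's theorem \cite{Wil96}. The connected components of a definable set are path-connected. A compact definable set has a definable triangulation compatible with any finitely many definable subsets. We need two further results.

\begin{theorem}[{Hardt triviality, \cite[Chapter 9]{vdD98}}]
\label{thm-hardt}
Let $F:P\to Q$ be tame, and let $P_1,\dots,P_k$ be definable subsets of $P$. Then $Q$ has a finite definable partition such that for each piece $C$ there is a homeomorphism $F^{-1}(C)\to C\times\Phi$, for some space $\Phi$, whose first component is $F$ and which takes each $P_j\cap F^{-1}(C)$ to a set of the form $C\times\Phi_j$.
\end{theorem}

\begin{theorem}[{Normal triangulation, \cite[Theorem 4.3]{Bar10}}]
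\label{thm-normal}
Let $B$ be a box, $B_1,\dots,B_k$ definable subsets, and $\eps>0$. There are a linear triangulation of $B$ with simplices of diameter at most $\eps$, and a definable homeomorphism $\phi:B\to B$ with $|\phi-\id|\le\eps$, such that each $\phi^{-1}(B_j)$ is a union of open simplices.
\end{theorem}

The cited theorem subdivides any given triangulation, with $\phi$ preserving the given simplices. We have applied it to a triangulation of mesh at most $\eps$.

Lastly, we can compactify the domain of a bounded tame map $f:M\to\R^m$, where $M\subseteq\R^n$ is closed. Embed $M$ by $x\mapsto(x/(1+|x|),f(x))$. The image is open in its closure, which is compact, and we triangulate this closure compatibly with the image. After a barycentric subdivision, we obtain a definable identification
\begin{equation}
\label{eq-compactify}
M\cong|T|\setminus|L|,\quad\text{with $L$ full in $T$, such that $f$ extends to a tame map on $|T|$.}
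\end{equation}

\section{Universality of ReLU pairs}
\label{sec-main}
We state the main theorem, prove it, and then interpret it in terms of the learnability tradeoff.

\begin{theorem}
\label{thm-main}
Let $X$ be $\R^n$ or a box. Every tame map $f:X\to\R^m$ is fully learnable. Moreover, the convergence $(a_i,b_i)\to(a,b)$ can be taken to be uniform over each compact subset of $\Sym(f)$.
\end{theorem}

The plan is to build a simplicial model $g$ of $f$ and to compare the two maps in both directions. On the input side, we find $u$ near the identity such that $fu$ is \emph{arbitrarily} close to $g$. Then $fau=bfu$ is arbitrarily close to $bg$. On the output side, we find $w$ near the identity which turns any sufficiently accurate solution of $f(x)\approx y$ into a nearby exact solution of $g(x')=w(y)$. The accuracy needed in the second step is tiny and depends on $g$, but the first step can meet any such demand. Together they give an exact symmetry of $g$ close to $(au,wb)$.

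\subsection{Two lifting lemmas}
Simplicial maps admit exact lifts.

\begin{lemma}
\label{lem-exact-lift}
Let $g:|S|\to|T|$ be simplicial and $Z$ a compact polyhedron. Let $\alpha:Z\to|S|$ and $\beta:Z\to|T|$ be PL, with $\beta(z)\in\carr_T(g\alpha(z))$ for all $z$. Then there is a PL map $\alpha':Z\to|S|$ with $g\alpha'=\beta$ and $\alpha'(z)\in\carr_S(\alpha(z))$ for all $z$.
\end{lemma}
\begin{proof}
Triangulate $Z$ so that $\alpha$ and $\beta$ are affine on each simplex, and $\alpha$ takes each simplex into a simplex of $S$. The map $g$ takes $\carr_S(\alpha(z))$ onto $\carr_T(g\alpha(z))$. For each vertex $z$ we can therefore choose $\alpha'(z)\in\carr_S(\alpha(z))$ with $g\alpha'(z)=\beta(z)$. Extend affinely. If $z$ is interior to a simplex $\zeta$, then $\carr_S(\alpha(z))$ contains $\alpha(\zeta)$, and hence the points chosen for the vertices of $\zeta$. So it contains $\alpha'(z)$. Since $g$ is affine on it, $g\alpha'(z)=\beta(z)$.
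\end{proof}

A tame map need not admit exact lifts, but it admits arbitrarily accurate ones. The point of the next lemma is that the trivializations over different simplices need not be compatible in any way.

\begin{lemma}
\label{lem-approx-lift}
Let $P\subseteq\R^n$ be a compact polyhedron, $T$ a complex in $\R^m$, $F:P\to|T|$ a map, and $\eta>0$. Suppose that for each simplex $\sigma$ of $T$ there is a map $\Theta_\sigma:F^{-1}(\sigma^\circ)\times\sigma^\circ\to P$ with
\begin{equation}
\label{eq-transport}
F\Theta_\sigma(p,y)=y,\qquad\Theta_\sigma(p,F(p))=p,\qquad|\Theta_\sigma(p,y)-p|\le\eta.
\end{equation}
Let $Z\subseteq P$ be compact, and let $g:Z\to|T|$ satisfy $g(z)\in\carr_T(F(z))$ for all $z$. Then for every $\delta>0$ there is a map $u:Z\to P$ with $|Fu-g|<\delta$ and $|u-\id|<(m+1)\eta$.
\end{lemma}
\begin{proof}
For $\lambda\in[0,1]$ define $J_\lambda(y',y)=((1-\lambda)y'+\lambda y,\;y)$, a $1$-Lipschitz map of $\R^m\times\R^m$. Let
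$$E=\{J_\lambda(F(z),g(z)):z\in Z,\ \lambda\in[0,1]\}.$$
Let $E_k$ be the union of the diagonal of $|T|\times|T|$ with the set of $(y',y)\in E$ for which $y'$ lies in the $k$-skeleton of $T$. Every $(y',y)\in E_k$ has $y\in\carr_T(y')$. The set $E_k$ is compact, and each $J_\lambda$ maps it to itself. The set
$$\widetilde E_k=\{(p,y)\in P\times|T|:(F(p),y)\in E_k\}$$
is compact as well. By induction on $k$, we construct an open neighborhood $U_k$ of $\widetilde E_k$ in $P\times|T|$ and a map $\Lambda_k:U_k\to P$ such that
\begin{equation}
\label{eq-induction}
|F\Lambda_k(p,y)-y|<\delta,\qquad|\Lambda_k(p,y)-p|<(k+1)\eta.
\end{equation}
The lemma then follows by taking $u(z)=\Lambda_m(z,g(z))$.

The set $E_0$ is the diagonal, so we may take $\Lambda_0(p,y)=p$ on $U_0=\{|F(p)-y|<\delta\}$.

Let $k\ge1$, and write $\rho(p,y)$ for the distance from $(F(p),y)$ to $E_{k-1}$. This function is positive on the compact complement of $U_{k-1}$, so $\{\rho\le2r\}\subseteq U_{k-1}$ for some $r>0$. Choose $\lambda_0\in(0,1)$ with $(1-\lambda_0)\diam|T|\le2r$. Let $\lambda\in[0,\lambda_0]$ be a continuous function of $\rho$, equal to $0$ when $\rho\le r$ and to $\lambda_0$ when $\rho\ge2r$.

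If $(p,y)\in\widetilde E_k$ and $\rho(p,y)>0$, then $F(p)\in\sigma^\circ$ for a $k$-simplex $\sigma$, and $y\in\sigma$. As $\lambda<1$, we may define
$$p^*=\Theta_\sigma\big(p,\;(1-\lambda)F(p)+\lambda y\big).$$
If $\rho(p,y)=0$, put $p^*=p$. The point $p^*$ depends continuously on $(p,y)\in\widetilde E_k$. Indeed, $p^*=p$ on $\{\rho<r\}$, while on $\{\rho>0\}$ the simplex $\sigma$ is locally constant, because open $k$-simplices are open in the $k$-skeleton.

We claim that $\rho(p^*,y)\le2r$. Note that $(F(p^*),y)=J_\lambda(F(p),y)$. If $\rho(p,y)\ge2r$, this point is within $2r$ of the diagonal by the choice of $\lambda_0$. Otherwise the claim holds because $J_\lambda$ is $1$-Lipschitz and preserves $E_{k-1}$.

Thus $\Lambda_k(p,y)=\Lambda_{k-1}(p^*,y)$ is defined on $\widetilde E_k$, where it satisfies \eqref{eq-induction}. Since $P$ is a neighborhood retract of $\R^n$, Tietze's theorem extends $\Lambda_k$ to a neighborhood of $\widetilde E_k$. The strict inequalities \eqref{eq-induction} persist on a smaller neighborhood, which we take as $U_k$.
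\end{proof}

\subsection{Bounded domains}
To treat boxes and $\R^n$ together, call $(P,\Omega)$ a \emph{bounded domain} in either of two cases.
\begin{itemize}
\item $P\subseteq\R^n$ is compact and definable, $\Omega\subseteq P$ is a contractible open subset of $\R^n$, and there is a homotopy $e_t:P\to P$ with $e_0=\id$ and $e_t(P)\subseteq\Omega$ for $0<t\le1$.
\item $P=\Omega$ is a box. We then put $e_t=\id$.
\end{itemize}
We say that one map is \emph{$\eps$-near} another if each point of the graph of the first is within $\eps$ of the graph of the second. The two maps may have different domains.

\begin{proposition}
\label{prop-bounded}
Let $(P,\Omega)$ be a bounded domain, $Q\subseteq\R^m$ a box, $F:P\to Q$ a tame map with $F(\Omega)\subseteq\Int Q$, and $\eps>0$. Put $\eps'=(3m+4)\eps$. There are a contractible compact polyhedron $Z\subseteq\R^n$, a compact polyhedron $W\subseteq\R^m$, and a PL map $g:Z\to W$ which is $\eps'$-near $F$, with the following properties.
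\begin{enumerate}[label=(\roman*)]
\item $Z$ contains every point whose closed $2\eps$-ball lies in $\Omega$, and $Z=P$ if $P=\Omega$ is a box. Similarly, $W$ contains every point whose closed $\eps$-ball lies in $\Int Q$.
\item If $a:\Omega\to\Omega$ and $b:\Int Q\to\Int Q$ satisfy $Fa=bF$ on $\Omega$, then there are PL maps $a':Z\to Z$ and $b':W\to W$, respectively $\eps'$-near $a$ and $b$, with $ga'=b'g$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: coordinates.} Partition $P$ into finitely many definable sets of diameter at most $\eps$, and apply Theorem \ref{thm-hardt}. Over each resulting piece of $Q$, we can move a point $p$ to any other fiber by keeping its $\Phi$-coordinate fixed. The point stays in the same member of the partition of $P$, so it moves by at most $\eps$.

Apply Theorem \ref{thm-normal} to the pieces of $Q$, obtaining a triangulation $T$ and a homeomorphism $\psi$. Apply it again to a box containing $P$ (to $P$ itself if $P=\Omega$), with the subsets $F^{-1}(\psi(\sigma^\circ))$ for $\sigma\in T$, obtaining a homeomorphism $\phi$. The compact set $\phi^{-1}(P)$ is a union of open simplices, so it underlies a subcomplex $S$.

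Replace $P,\Omega,F$ by $\phi^{-1}(P),\phi^{-1}(\Omega),\psi^{-1}F\phi$, and conjugate $e_t$, $a$ and $b$ accordingly. This moves all graphs by at most $\eps$. Now $S$ and $T$ have mesh at most $\eps$, and $F$ takes each open simplex $\tau^\circ$ of $S$ into a single open simplex $(F_*\tau)^\circ$ of $T$. Moreover, there are maps $\Theta_\sigma$ satisfying \eqref{eq-transport} with $\eta=3\eps$.

\emph{Step 2: the model.} By continuity of $F$, the assignment $F_*$ preserves the face relation. So $\hat\tau\mapsto\widehat{F_*\tau}$ defines a simplicial map $g:|S'|\to|T'|$. A point lies in $\tau^\circ$ exactly when $\tau$ is the largest simplex whose barycenter is a vertex of its carrier in $S'$, and likewise for $T$. Hence
\begin{equation}
\label{eq-same}
\text{$g(x)$ and $F(x)$ lie in the same open simplex of $T$, for every $x\in P$.}
\end{equation}
In particular $|g-F|\le\eps$.

Let $W\subseteq\Int Q$ be the subcomplex of $T'$ spanned by the vertices in $\Int Q$, and let $Z=g^{-1}(W)$. Then $Z$ is the subcomplex of $S'$ spanned by the vertices in $P^\circ=F^{-1}(\Int Q)$. The complement $P\setminus P^\circ$ is a subcomplex of $S$, so sliding retracts $P^\circ$ onto $Z$ by deformation. The homotopy $e_t$ deforms $P^\circ$, within itself, into the contractible set $\Omega$. Thus $P^\circ$ and $Z$ are contractible.

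If the closed $2\eps$-ball about $x$ lies in the original $\Omega$, then the closed $\eps$-ball lies in the new one. The carrier of $x$ in $S'$ then lies in $P^\circ$, so $x\in Z$. The other claims in (i) are immediate. Note that $Z$, $W$ and $g$ do not depend on $(a,b)$, which we now fix.

\emph{Step 3: the output side.} For a vertex $v=\hat\sigma$ of $W$, with star taken in $T'$, put
$$K_v=F\big(\{x\in P:g(x)\notin\St(v)\}\big),\qquad N_v=\St(v)\setminus K_v.$$
The set $K_v$ is compact, so $N_v$ is open. We have $\sigma^\circ\subseteq\St(v)$, and then \eqref{eq-same} gives $\sigma^\circ\subseteq N_v$. The sets $N_v$ therefore cover $\Int Q$.

Choose a box $Q_1\subseteq\Int Q$ containing $b(W)$, and a PL partition of unity $(w_v)$ on $Q_1$ with the closed support of $w_v$ inside $N_v$. Define $w(y)=\sum_v w_v(y)\,v$. Every $v$ with $w_v(y)>0$ is a vertex of $\carr_{T'}(y)$. So $w$ is a PL map $Q_1\to W$ with $|w-\id|\le\eps$. Choose $\delta_0>0$ smaller than the distance from the support of $w_v$ to $K_v$, for every $v$. If $w_v(y)>0$ and $|F(x)-y|<\delta_0$, then $F(x)\notin K_v$, so $v$ is a vertex of $\carr_{T'}(g(x))$. Hence for $x\in P$ and $y\in Q_1$,
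\begin{equation}
\label{eq-output}
|F(x)-y|<\delta_0\quad\Longrightarrow\quad w(y)\in\carr_{T'}(g(x)).
\end{equation}

\emph{Step 4: the input side.} By \eqref{eq-same} and Lemma \ref{lem-approx-lift}, for any $\delta>0$ there is $u:Z\to P$ with $|Fu-g|<\delta$ and $|u-\id|<3(m+1)\eps$. Composing with $e_t$ for small $t$, we may assume that $u(Z)\subseteq\Omega$. Then $Fau=bFu$. Since $g(Z)\subseteq W$ and $b$ is uniformly continuous near $W$, we can take $\delta$ so small that $|Fau-bg|<\delta_0/3$.

By (P1), choose PL maps $\alpha:Z\to P$ and $\tilde b:W\to Q_1$ with
$$|\alpha-au|\le\eps,\qquad|F\alpha-Fau|<\delta_0/3,\qquad|\tilde b-b|<\min(\eps,\delta_0/3).$$
Then $|F\alpha-\tilde bg|<\delta_0$ on $Z$. Put $b'=w\tilde b$. By \eqref{eq-output}, $b'g(z)\in\carr_{T'}(g\alpha(z))$ for all $z\in Z$. Lemma \ref{lem-exact-lift} now gives a PL map $a':Z\to P$ with $ga'=b'g$ and $|a'-\alpha|\le\eps$. Its image lies in $g^{-1}(W)=Z$.

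Finally, $|b'-b|\le2\eps$, and $(z,a'(z))$ is within $3(m+1)\eps$ of the point $(u(z),au(z))$ on the graph of $a$. Undoing the change of coordinates in $F$, $a$ and $b$ costs a further $\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}
Fix $i\ge1$. Let $Q=[-i-1,i+1]^m$, and let $k:\R^m\to\Int Q$ be a semialgebraic homeomorphism which is the identity on $[-i,i]^m$. We find a bounded domain $(P,\Omega)$ and a homeomorphism $h:\Omega\to X$, equal to the identity on $X\cap[-i,i]^n$, such that $kfh$ extends to a tame map $F:P\to Q$.

If $X$ is a box, take $P=\Omega=X$ and $h=\id$. If $X=\R^n$, apply \eqref{eq-compactify} to $kf$. This identifies $\R^n$ with the subset $\{s>0\}$ of a compact polyhedron to which $kf$ extends. Choose $c\in(0,1/4)$ with $[-i,i]^n\subseteq\{s\ge2c\}$, and put
$$P=\{s\ge c\},\qquad\Omega=\{s>c\}.$$
Let $e_t$ slide level $s$ to level $\max(s,c+tc)$. Sliding level $s$ to level $\min(s,2s-2c)$ is a tame map on $P$, which restricts to a homeomorphism $h:\Omega\to\R^n$. Composing this slide with the extension of $kf$ gives $F$.

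Apply Proposition \ref{prop-bounded} with $\eps=1/i$. By (P3), choose a PL retraction $r:\R^n\to Z$, and define $f_i=gr$. Given $(a,b)\in\Sym(f)$, apply part (ii) to $(h^{-1}ah,\,kbk^{-1})$, obtaining $(a',b')$. Define $a_i=a'r$, and let $b_i$ be a ReLU network extending $b'$, by (P2). Then
$$f_ia_i=gra'r=ga'r=b'gr=b_if_i .$$

It remains to check convergence. For large $i$, any fixed compact subsets of $X$ and $\R^m$ lie in $Z$ and $W$, by (i). On their unit neighborhoods, the maps $F$, $h^{-1}ah$ and $kbk^{-1}$ agree with $f$, $a$ and $b$ for large $i$. As $\eps'\to0$, uniform continuity gives $f_i\to f$, $a_i\to a$ and $b_i\to b$. The rates depend only on bounds and moduli of continuity on compact sets, and these are uniform over a compact subset of $\Sym(f)$. \qed

\subsection{Consequences for the tradeoff}
\begin{corollary}
\label{cor-closure}
$\overline{\AR}=\overline{\AT}$.
\end{corollary}
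\begin{proof}
We have $\AR\subseteq\AT\subseteq\overline{\AR}$, the second inclusion by Theorem \ref{thm-main}.
\end{proof}

For instance, $\AR$ learns any limit of Lorentz-equivariant polynomials, together with any sequence of Lorentz transformations. For compact groups, polynomials reach every equivariant function.

\begin{corollary}
\label{cor-compact}
Let a compact group $G$ have continuous representations on $\R^n$ and $\R^m$, and let $f:\R^n\to\R^m$ be any continuous equivariant map. There are ReLU networks $f_i\to f$ such that the coupled action of every element of $G$ is a limit of pairs of ReLU networks in $\Sym(f_i)$, uniformly over $G$.
\end{corollary}
\begin{proof}
Approximating $f$ by polynomials on $G$-invariant balls and averaging over $G$ gives equivariant polynomials $p_j\to f$. The image of $G$ is a compact subset of each $\Sym(p_j)$. Apply Theorem \ref{thm-main} to each $p_j$ and take a diagonal sequence.
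\end{proof}

Recall from \cite{Por22} that a \emph{symmetry non-uniqueness} of an ansatz $A$ is a function $H:\Gamma\to\Gamma$, not necessarily continuous, such that $(f,H(\gamma))$ is equivariant whenever $(f,\gamma)\in A$. The tradeoff \cite[Corollary 3.3]{Por22} is between learning all pairs $(f,\gamma)$ and distinguishing $\gamma$ from $H(\gamma)$ by a learnable function.

\begin{corollary}
\label{cor-no-tradeoff}
Let $X=\R^n$, and let $\gamma$ be a sequence of elements of a compact group acting as above. Then:
\begin{enumerate}[label=(\roman*)]
\item $\AR$ learns $(f,\gamma)$ for every continuous $\gamma$-equivariant $f$;
\item if some continuous function is equivariant under exactly one of $\gamma$ and $\gamma'\in\Gamma$, then so is some learnable function;
\item if $H$ is a symmetry non-uniqueness of $\AR$ which is continuous at $\gamma$, then every continuous $\gamma$-equivariant function is already $H(\gamma)$-equivariant.
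\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Corollary \ref{cor-compact}. For (ii), every continuous function is learnable, together with the trivial action. For (iii), take $(f_i,\gamma_i)\to(f,\gamma)$ in $\AR$. The equivariant pairs $(f_i,H(\gamma_i))$ converge to $(f,H(\gamma))$, which is therefore equivariant.
\end{proof}

\section{Pairs that no tame ansatz learns}
\label{sec-threshold}
Corollary \ref{cor-closure} leaves the question of whether $\overline{\AT}$ contains every equivariant pair. We answer it in all dimensions.

\begin{theorem}
\label{thm-threshold}
The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item every continuous map $X\to\R^m$ is fully learnable;
\item $\AT$ learns every equivariant pair;
\item $X$ is a box and $m\ge2n$.
\end{enumerate}
\end{theorem}

Clearly (i) implies (ii). Propositions \ref{prop-lower} and \ref{prop-fourier} show that (ii) implies (iii), since all boxes in $\R^n$ are affinely equivalent. Proposition \ref{prop-upper} shows that (iii) implies (i).

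\subsection{A lower bound for $m<2n$}
We first construct an example with $n=m=1$. Let $\clip(y)=\max(-1,\min(1,y))$. Define $f_0:[-5,2]\to[-1,1]$ in three parts.
\begin{itemize}
\item On $[-5,-1]$ it is a slope with a plateau: $f_0(u-3)=u-\clip(u)$ for $|u|\le2$.
\item On $[-1,0]$ we put $f_0(t)=-t$.
\item On $(0,2]$ it interpolates linearly between the values $f_0(2^{-j})=(-2)^{-j}$, for integers $j\ge0$, and $f_0(2)=-1$.
\end{itemize}
The function $f_0$ is $3$-Lipschitz. It satisfies $|f_0(t)|\le|t|$ for $|t|\le1$, and $f_0(4t)=4f_0(t)$ for $|t|\le1/4$. On $[1,2]$ we have $f_0(t)=3-2t$.

Let $\kappa:[-2,2]\to[-2,2]$ be the odd function interpolating linearly between
$$\kappa(0)=\kappa(1/2)=0,\qquad\kappa(1)=1,\qquad\kappa(5/4)=\kappa(2)=2.$$
Put $b_0(y)=\clip(4y)$ and
$$a_0(x)=\begin{cases}\kappa(x+3)-3,&-5\le x\le-1,\\ \max(4x,-1),&-1\le x\le1/4,\\ \big(3-b_0f_0(x)\big)/2,&1/4\le x\le2.\end{cases}$$
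The formulas agree at $-1$ and $1/4$, and $a_0$ has finitely many linear pieces. The identities above give $f_0a_0=b_0f_0$ on each of the three intervals. This symmetry pushes the oscillations outward, and pulls the interior of the plateau toward its center.

For general $m<2n$, write $m=1+p+q$ with $0\le p,q\le n-1$. Let $B=[-5,2]\times[-1,1]^{n-1}$. Let $\chi(x)$ be $0$ for $x\le-1$, $1$ for $x\ge-1/2$, and linear in between. For $(x,z)\in B$ and $y\in\R^m$, define
\begin{gather*}
f(x,z)=\big(f_0(x),\ \chi(x)(z_1,\dots,z_p),\ (1-\chi(x))(z_1,\dots,z_q)\big),\\
a(x,z)=(a_0(x),0),\qquad b(y)=(b_0(y_1),0).
\end{gather*}
Then $f$ is Lipschitz, $a$ and $b$ are ReLU networks, and $fa=bf$. For $X=\R^n$, precompose $f$ and $a$ with the coordinatewise projection onto $B$.

\begin{proposition}
\label{prop-lower}
Let $X$ be $B$ or $\R^n$. If $f':X\to\R^m$ is tame and $(a',b')\in\Sym(f')$, then
$$\max\Big(\sup_B|f'-f|,\ \sup_B|a'-a|\Big)>\frac1{30}.$$
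\end{proposition}
\begin{proof}
Suppose both errors are at most $\delta=1/30$. For $(\xi,\xi')\in B\times B$, write $t=\xi_1$ and $u=\xi_1'+3$. We think of these as the positions of two climbers, one on the oscillating slope and one on the plateau. Consider the definable set
$$D=\{(\xi,\xi')\in B\times B:f'(\xi)=f'(\xi'),\ |t|\le1,\ |u|\le2\}.$$
Comparing first coordinates shows that on $D$,
\begin{equation}
\label{eq-heights}
\big|f_0(t)-(u-\clip(u))\big|\le2\delta.
\end{equation}
A \emph{crossing} is a path in $D$ which starts with $t\le-1/2$ and ends with $t\ge1/2$. For a path $\omega$ in $D$, let $N(\omega)$ be the greatest length of an increasing sequence of times at which $u$ is alternately at least $1/2$ and at most $-1/2$, starting with either. This is finite by uniform continuity. We show that a crossing exists, and that every crossing gives another with smaller $N$, which is absurd.

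\emph{A crossing exists.} Let $V=[-2,2]\times[-1,1]^p\times[-1,1]^q$. For $|t|\le1/2$ and $v=(u,z,z')\in V$, take $\xi=(t,z,0)$ and $\xi'=(u-3,z',0)$. Then
$$f(\xi)-f(\xi')=\big(f_0(t)-(u-\clip(u)),\ z,\ -z'\big).$$
Let $\Psi(t,v)$ be $f'(\xi)-f'(\xi')$, with the signs of the first coordinate and the last $q$ coordinates reversed. Since $|f_0(t)|\le1/2$ and $2\delta<1/2$, each coordinate $\Psi_j$ is positive on the upper $j$-th face of $V$ and negative on the lower one. The zeros of $\Psi(t,\cdot)$ are thus the fixed points of $v\mapsto\pi(v-\Psi(t,v))$, where $\pi$ is the coordinatewise projection onto $V$.

Browder's theorem \cite{Bro60} says that for a continuous family of self-maps of a compact convex subset of $\R^m$, indexed by a compact interval, the set of pairs (parameter, fixed point) has a connected component meeting both ends of the interval. So a connected subset of $D$ meets both $t=-1/2$ and $t=1/2$. The components of $D$ are path-connected, and a crossing exists. This is our only use of tameness.

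\emph{A crossing can be shortened.} Given a crossing $\omega$, let $\omega_1$ be the subpath which ends at the first time that $t=1/6$, and begins at the last earlier time that $t=-1/6$. After $\omega_1$, the path $\omega$ visits both $t=1/4$ and $t=1/2$. By \eqref{eq-heights}, it has $u>1$ at the former and $u<-1$ at the latter. One of these visits extends any alternating sequence in $\omega_1$, so $N(\omega)\ge N(\omega_1)+1$.

Let $\omega_2$ be the image of $\omega_1$ under $a'\times a'$. Since $f'a'=b'f'$, its two components have equal images under $f'$. Along $\omega_1$ we have $|t|\le1/6$, so \eqref{eq-heights} gives $|u|\le1+7/30$, and hence $|\kappa(u)|\le58/30$. The $t$- and $u$-coordinates of $\omega_2$ are within $\delta$ of $4t$ and $\kappa(u)$, and its other coordinates are within $\delta$ of $0$. So $\omega_2$ lies in $D$. It is a crossing, because $4/6-\delta>1/2$.

Whenever the $u$-coordinate of $\omega_2$ is at least $1/2$, that of $\omega_1$ satisfies $\kappa(u)>0$, and so $u>1/2$. The same holds with signs reversed. Therefore $N(\omega_2)\le N(\omega_1)<N(\omega)$.
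\end{proof}

Note that $b'$ was not required to be close to $b$, and that neither $a'$ nor $b'$ was required to be tame.

\subsection{Boxes with $m\ge2n$}
The argument above needs a curve of pairs on which $f'$ agrees. When $m\ge2n$, general position leaves only finitely many such pairs off the diagonal, and we are free to add more where a symmetry needs them.

\begin{proposition}
\label{prop-upper}
If $X$ is a box and $m\ge2n$, every continuous $f:X\to\R^m$ is fully learnable.
\end{proposition}
\begin{proof}
Write $D(f)=\{(x,x')\in X\times X:f(x)=f(x')\}$. We first construct PL maps $f_i\to f$ such that:
\begin{enumerate}[label=(\alph*)]
\item every point of $D(f)$ is within $2/i$ of $D(f_i)$;
\item only finitely many fibers of $f_i$ have more than one point, and these have two.
\end{enumerate}
Take a finite $1/i$-net of $D(f)$. Perturb it by less than $1/i$ to pairs $(x_k,x_k')\in X\times X$ in which all the points $x_k,x_k'$ are distinct. Triangulate $X$ with mesh at most $1/i$, so that these points are vertices with pairwise disjoint closed stars. Identifying each $x_k$ with $x_k'$ then gives an $n$-dimensional simplicial complex. Send each of its vertices to a generic point within $1/i$ of the value of $f$ at a representative, extend affinely, and let $f_i$ be the resulting map on $X$. Uniform continuity gives $f_i\to f$, and (a) holds by construction.

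For (b), the images of any $2n+1$ or fewer vertices are affinely independent. So two distinct points of the complex have the same image only if they are interior to disjoint $n$-simplices. Generically, the images of two such simplices meet in at most one point, and the images of three have no common point because $3(m-n)>m$.

Now let $(a,b)\in\Sym(f)$. For $(x,x')\in D(f_i)$, the quantity $|fa(x)-fa(x')|=|bf(x)-bf(x')|$ tends to zero uniformly as $i\to\infty$. By compactness, $(a(x),a(x'))$ is uniformly close to $D(f)$, and hence by (a) to $D(f_i)$. For each two-point fiber $\{x,x'\}$ of $f_i$, define $(a_i(x),a_i(x'))$ to be a point of $D(f_i)$ nearest to $(a(x),a(x'))$. The fibers are disjoint, so these choices do not conflict. Take a triangulation of mesh at most $1/i$ having all these $x,x'$ as vertices, put $a_i=a$ on the other vertices, and extend affinely. Then $a_i:X\to X$ is PL, $a_i\to a$, and $a_i$ takes fibers of $f_i$ into fibers.

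It follows that $f_ia_i=\beta_if_i$ for a function $\beta_i$ on $f_i(X)$. Its graph is the compact polyhedron $(f_i,f_ia_i)(X)$, so it is PL. Also,
$$\sup_{f_i(X)}|\beta_i-b|=\sup_X|f_ia_i-bf_i|\to0.$$
Choose ReLU networks $\tilde b_i\to b$. By (P2), extend $\beta_i-\tilde b_i$ from $f_i(X)$ to a ReLU network, and truncate its coordinates so that its supremum does not increase. Adding $\tilde b_i$ gives ReLU networks $b_i\to b$ with $f_ia_i=b_if_i$.
\end{proof}

In this range, the conclusions of Corollary \ref{cor-no-tradeoff} hold for every $\gamma\in\Gamma$, with the same proof.

\subsection{Unbounded inputs with $m\ge2n$}
Compactness of $X$ is essential in Proposition \ref{prop-upper}, as Fourier features show. Write $\R^m=\C^n\times\R^{m-2n}$, let $y_1,\dots,y_n$ be the complex coordinates of $y$, and define
$$f(x)=(e^{\mathrm{i}x_1},\dots,e^{\mathrm{i}x_n},0),\qquad a(x)=2x,\qquad b(y)=\left(\Big(\frac{y_j^2}{\max(\|y_j\|,1/2)^2}\Big)_{j\le n},\,0\right).$$
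Then $fa=bf$ on $\R^n$.

\begin{proposition}
\label{prop-fourier}
There is no tame $f':\R^n\to\R^m$ with a symmetry $(a',b')$ such that $|f'-f|\le1/4$ on $K=[-4,4]^n$ and $|b'-b|\le1/4$ on $[-2,2]^m$.
\end{proposition}
\begin{proof}
Suppose otherwise. Let $Y_0$ be the set of $y$ with $1/2\le\|y_j\|\le3/2$ for all $j\le n$ and with remaining coordinates in $[-1,1]$. Then $b'(Y_0)\subseteq Y_0$. The closed definable set $M=f'^{-1}(Y_0)$ contains $K$ and satisfies $a'(M)\subseteq M$. The arguments of the complex coordinates of $f'$ give a map $\theta:M\to\mathbb T=(\R/2\pi\Z)^n$. We have $\theta a'=2\theta+\nu$ for some map $\nu:M\to\R^n$ with $|\nu|\le1$.

We claim that there is a bounded map $d:M\to\R^n$ such that $\theta+d$ omits a point of $\mathbb T$. Apply \eqref{eq-compactify} to $f'|_M$, and slide $M$ onto a compact subcomplex $M_0$. Each point stays in one of finitely many closed simplices, on each of which $\theta$ extends and has a bounded lift to $\R^n$. So the total change of angle during the slide is uniformly bounded. Since $M_0$ is a finite complex embedded in $\R^n$, it collapses to a complex of dimension at most $n-1$: as long as $n$-simplices remain, one has a free face. By cellular approximation, $\theta|_{M_0}$ is homotopic to a map omitting a point. The change of angle in this homotopy is bounded because $M_0$ is compact. The sum of the two changes is the required $d$.

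On $K$, the map $\theta$ has a lift $\theta_0:K\to\R^n$ with $|\theta_0(x)-x|\le1$. Define $\theta_{k+1}=2\theta_k+\nu\circ(a')^k$. By induction, $\theta_k$ lifts $\theta\circ(a')^k$ and $|\theta_k(x)-2^kx|\le2^{k+1}-1$. For large $k$, the map
$$G_k=2^{-k}\big(\theta_k+d\circ(a')^k\big)$$
is therefore within $3$ of the identity on $K$. By Brouwer's theorem, its image contains $[-1,1]^n$. But it omits $2^{-k}p$, where $p\in\R^n$ is a fixed lift of the omitted point. This is a contradiction for large $k$.
\end{proof}

This completes the proof of Theorem \ref{thm-threshold}.

\section{Linear symmetries and group actions}
\label{sec-necessity}
When Theorem \ref{thm-main} is applied to a representation of a group, the approximating symmetries need not be linear, and need not obey the group law. We return to Example \ref{ex-cubic} to show that neither property can be kept, even if the other is dropped. The proof of (i) uses the invariant family of hyperplanes found in \cite[Lemma 2.4]{Aie26}.

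\begin{proposition}
\label{prop-necessity}
Let $f(x)=(\|x\|^2-1)x$ on $\R^3$, and let $f_i\to f$ be ReLU networks. Neither of the following can hold:
\begin{enumerate}[label=(\roman*)]
\item for every $R\in\SO(3)$, the pair $(R,R)$ is a limit of pairs of linear maps in $\Sym(f_i)$;
\item each $f_i$ is equivariant under a pair of continuous group actions $\SO(3)\times\R^3\to\R^3$, both converging to the standard action uniformly on compact sets.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Call a plane a \emph{wall} of $f_i$ if it contains a non-empty relatively open set of points where $f_i$ is not differentiable. There are finitely many walls, and $f_i$ is affine on each component of their complement. Let $\mathcal L_i$ be the finite set of linear functionals $\ell$ for which $\{\ell=1\}$ is a wall.

Suppose that $\mathcal L_i$ annihilates a unit vector $v$. For generic $v'$ near $v$, the segment $(0,2]v'$ meets no wall. By continuity, $f_i$ is affine on $[0,2]v$. This is impossible for large $i$, since $f(2v)-2f(v)+f(0)=6v$ for every unit $v$. So $\mathcal L_i$ spans the dual space for large $i$.

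If $(a,b)\in\Sym(f_i)$ with both maps linear and invertible, then $a$ permutes $\mathcal L_i$. Such maps $a$ thus form a finite group. By Jordan's theorem \cite[\S36]{CR62}, finite subgroups of $\GL(\R^3)$ have abelian normal subgroups of bounded index. So there is an integer $N\ge1$, independent of $i$, such that all $N$-th powers in our groups commute. In the limit, the $N$-th powers of any two rotations commute, which is false.

(ii) Every non-trivial continuous action of $\SO(3)$ on $\R^3$ is topologically conjugate to the standard one \cite[Chapter VI]{MZ55}. For large $i$, let $p_i$ and $q_i$ be the fixed points of the input and output actions. Both tend to $0$. Indeed, the orbit of $0$ shrinks to $0$, and it is either the fixed point or a sphere enclosing the fixed point.

On the spheres of radii $1/2$ and $2$, the map $f$ has degrees $-1$ and $1$ about the origin. So for large $i$, the map $f_i$ takes the value $q_i$ at a point between these spheres, and this point is not $p_i$. The fiber $f_i^{-1}(q_i)$ then contains its orbit, a topological $2$-sphere.

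Take a locally finite triangulation of $\R^3$ in which this fiber is a subcomplex and $f_i$ is affine on simplices. The fiber contains a triangle but is not all of $\R^3$. Hence some tetrahedron is not contained in the fiber but has a facet in it. On this tetrahedron $f_i$ has rank one, so $f_i^{-1}(y)$ contains a $2$-dimensional set for some $y\ne q_i$.

On the other hand, if $f_i(x)=y$ then the stabilizer of $x$ is contained in that of $y$, which is a circle. The two stabilizers are therefore equal. So $f_i^{-1}(y)$ lies in the fixed set of this circle, a topological line. This is a contradiction.
\end{proof}

\section{Future work}
There is a gap between Theorem \ref{thm-main} and Proposition \ref{prop-necessity}. We do not know whether the pair in Example \ref{ex-cubic} can be learned with generators that are PL homeomorphisms, subject to no relations. Our construction also perturbs $b$ when $b=\id$, so it approximates invariant functions by equivariant ones. It would be useful to know when invariance can be kept.

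Our proof gives no useful bound on the sizes of the networks. Nor does it give a parameterization of $\AR$ suited to gradient descent. In particular, the closing example of \cite{Por22} still applies to badly chosen sequences of generators, since we show only that well-chosen ones exist. For compact linear groups, the remaining difficulties with an exactly equivariant ReLU ansatz concern efficiency and optimization, and no longer what it can approximate.

\end{document}
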